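\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,microtype,xspace}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\clique}{\textsc{Congested Clique}\xspace}
\newcommand{\tr}{^{\mathsf{T}}}

\title{Simple Approximate Undirected Shortest Paths\\ in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Dory, Korhonen and Leitersdorf (PODC 2019) proved that, for $0<\epsilon<1$, all distances in an unweighted undirected graph can be approximated within a factor $2+\epsilon$ in $O(\log^2 n/\epsilon)$ deterministic rounds of the \clique. We give a short, self-contained proof of a stronger statement. For undirected graphs with polynomially bounded non-negative integer weights, we obtain deterministically:
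\begin{itemize}
\item A $2$-approximation of all-pairs shortest paths in $O(\log^2 n)$ rounds.
\item As a by-product, a $(1+\epsilon)$-approximation of the distances from a set $S$ of sources in $O(\log^2 n+(|S|^{2/3}/n^{1/3}+\log n)/\epsilon)$ rounds, which implies their second main result.
\end{itemize}
Two elementary product routines replace general sparse matrix multiplication, and one averaging argument replaces the iterated hopset construction.
\end{abstract}

\section{Introduction}

In the all-pairs shortest paths problem (APSP), each node $u$ of a graph $G$ has to learn its distance $d(u,v)$ to every node $v$. In an $\alpha$-approximation it learns instead a value between $d(u,v)$ and $\alpha\, d(u,v)$.

We consider this problem in the \clique model. Each of the $n$ nodes initially knows its incident edges in $G$. In one round, every two nodes may exchange $O(\log n)$ bits, whether or not they are adjacent in $G$.

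\subsection{Distance computation in the congested clique}

The known algorithms for exact APSP multiply matrices and need polynomially many rounds~\cite{CKKLPS}, and any factor below $2$ is as hard as Boolean matrix multiplication~\cite{DHZ,KS}. Censor-Hillel, Dory, Korhonen and Leitersdorf~\cite{CDKL} showed that the problem becomes much easier just above this threshold. Their main theorem is a deterministic $(2+\epsilon)$-approximation for unweighted undirected graphs in $O(\log^2 n/\epsilon)$ rounds.

Their proof has several layers. It develops output-sensitive sparse matrix multiplication and a filtered variant of it. From these it derives nearest-neighbor and source-detection routines, then a hopset built in $\log n$ stages, and then a multi-source algorithm. The final algorithm has twelve steps and treats high and low degrees separately. The proof also imports constant-round routing and sorting~\cite{Lenzen}, and hitting sets obtained from a pseudorandom generator~\cite{PY}. Dory and Parter~\cite{DP} later reduced the time to $\mathrm{poly}(\log\log n)$ for constant $\epsilon$. They keep these layers, in a distance-bounded form, and add a near-additive emulator.

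\begin{question}
Is there a direct proof of the theorem of~\cite{CDKL} that avoids this machinery?
\end{question}

\subsection{Our contributions}

\paragraph{All-pairs shortest paths.}
We give such a proof. The algorithm has four steps and its analysis has two cases. The only outside results it uses are K\H{o}nig's edge-coloring theorem and Bertrand's postulate.

\begin{theorem}\label{thm:apsp}
In undirected graphs with non-negative integer weights bounded by $n^{O(1)}$, a $2$-approximation of APSP can be computed deterministically in $O(\log^2 n)$ rounds of the \clique.
\end{theorem}

Taking unit weights gives the main theorem of~\cite{CDKL} for all $0<\epsilon\le1$ at once. On weighted graphs, the estimates of~\cite{CDKL} carry an extra additive error, and that paper asks whether a factor $2+\epsilon$ is attainable in polylogarithmic time. Theorem~\ref{thm:apsp} shows that it is. We know of no earlier answer.

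\paragraph{Multi-source shortest paths.}
The other main result of~\cite{CDKL} follows with little extra work, and with a slightly better bound. It is not used in the proof of Theorem~\ref{thm:apsp}.

\begin{theorem}\label{thm:mssp}
Let $0<\epsilon\le 1$. In undirected graphs with non-negative integer weights bounded by $n^{O(1)}$, every node can learn $(1+\epsilon)$-approximate distances to all nodes of a given set $S$, deterministically, in
\[
O\biggl(\log^2 n+\Bigl(\frac{|S|^{2/3}}{n^{1/3}}+\log n\Bigr)\frac1\epsilon\biggr)
\]
rounds of the \clique.
\end{theorem}

\subsection{Our techniques}

\paragraph{Pivots at every scale.}
Our outline is that of the sequential $2$-approximation of Baswana and Kavitha~\cite{BK}. For each power of two $\Delta$ up to about $\sqrt n$, every node picks a \emph{pivot} among its $\Delta$ nearest nodes, with only $O((n/\Delta)\log n)$ pivots in total. A pair $u,v$ at distance $D$ uses the largest scale at which one of them has its pivot within distance $D/2$. Going through that pivot costs at most $2D$.

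\paragraph{The lower scales.}
If this scale is not the top one, a shortest $u$--$v$ path splits into a part among the $2\Delta$ nearest nodes of $u$, at most one edge, and a part among the $2\Delta$ nearest nodes of $v$. This case and its analysis are from~\cite{BK}. We write the search for such paths as three matrix products. Since $\Delta$ times the number of pivots is $O(n\log n)$, each product splits directly into $O(n\log n)$ tasks of size $O(n)$.

\paragraph{The top scale.}
Here~\cite{BK} runs Dijkstra's algorithm from each pivot. We instead join the pivots by walks with a constant number of hops, and broadcast the resulting \emph{skeleton graph}. To follow a shortest path in the skeleton, one must make regular detours to pivots. Taking only the even-numbered detours or only the odd-numbered ones halves their cost, and the halved cost fits into the slack left by the factor $2$ (Lemma~\ref{lem:detour}). No induction on distance scales is needed, and no $\epsilon$ appears.

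\subsection{Additional related work}

\paragraph{Skeleton graphs and hopsets.}
The closest precursor of Section~\ref{sec:skeleton} is the skeleton graph of Bui, Chandra, Chang, Dory and Leitersdorf~\cite{BCCDL}. It also joins the nodes of a hitting set by walks with $O(1)$ hops, and it loses a factor $7$. They use it to obtain a large constant approximation in $O(\log\log\log n)$ rounds, since derandomized in~\cite{CDMV}. Cutting a shortest path into segments and detouring to pivots is standard for emulators and hopsets~\cite{TZ,EN,ASZ}. What we add is the thinning of the detours and the charging of their cost to the middle of the path alone.

\paragraph{Basic tools.}
The tools of Sections~\ref{sec:prelim}--\ref{sec:tools} are known, and we prove only the easy cases that we need. Lemmas~\ref{lem:sparse} and~\ref{lem:narrow} are weak forms of bounds in~\cite{CLT} and~\cite{CDKL}, respectively. Filtered squaring (Lemma~\ref{lem:nearest}) is from~\cite{CDKL}, and it is shown in~\cite{BCCDL} to take constant time per squaring for lists of length $\sqrt n$. Our hitting sets use the usual combination of pairwise independence and conditional expectations; see~\cite{CPS,PY,GGHIR}.

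\paragraph{The sequential setting.}
Dory et al.~\cite{DFKNVV} combine the scheme of~\cite{BK} with approximate distances from the pivots, and get a factor $2+\epsilon$ on weighted graphs. Saggi and Sapir~\cite{SS} and Zhou~\cite{Zhou} reach the factor $2$ using fast matrix multiplication. Zhou charges rounding errors to the same kind of slack to which we charge detours.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Let $V=\{0,\dots,n-1\}$ with $n\ge2$, and let $G$ be a graph on $V$ as in Theorem~\ref{thm:apsp}. A \emph{word} is $O(\log n)$ bits. We may assume that $G$ is connected: give every non-edge the weight $2nw_{\max}+1$, where $w_{\max}$ bounds the edge weights, and at the end replace every estimate of at least this value by $\infty$.

\paragraph{Matrices.}
Entries are non-negative integers that fit in a word, or $\infty$. Node $u$ stores row $u$, so transposing takes one round. The \emph{distance product} is
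\[ (U\star T)[u,v]=\min_x\,\bigl(U[u,x]+T[x,v]\bigr), \]
and powers refer to this product. We write $W$ for the weight matrix of $G$, with zero diagonal. By the triangle inequality and the symmetry of $d$, the property that every entry $[u,v]$ is at least $d(u,v)$ is preserved by products, transposes and minima. Thus none of our estimates is too small, and we only prove upper bounds.

\paragraph{Routing.}
We only route along patterns that are known to all nodes, as in~\cite{DLP}.

\begin{lemma}\label{lem:route}
Suppose that each node has to send and to receive at most $L$ words, and that all nodes know the source and destination of every word. Then $2\lceil L/n\rceil$ rounds suffice.
\end{lemma}

\begin{proof}
The words are the edges of a bipartite multigraph of maximum degree at most $L$. By K\H{o}nig's theorem, such a multigraph has a proper edge coloring with $L$ colors. All nodes compute the same coloring, and a word of color $c$ travels via node $c \bmod n$. In each of the two phases, a link carries at most $\lceil L/n\rceil$ words.
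\end{proof}

\paragraph{Hitting sets.}
A union of a few arithmetic progressions is enough for our purposes.

\begin{lemma}\label{lem:hit}
Suppose that each node $u$ knows a set $N(u)\subseteq V$ of size $\Delta\ge1$. In $O(\log n)$ rounds, all nodes can learn a set of $O((n/\Delta)\log n)$ nodes that meets every $N(u)$.
\end{lemma}

\begin{proof}
By Bertrand's postulate there is a prime $q$ with $n<q\le 2n$. View $V$ as a subset of $\mathbb Z_q$, and let $\ell=\lceil q/\Delta\rceil$. For uniformly random $(\alpha,\beta)\in\mathbb Z_q^2$, the terms $\alpha+j\beta$ with $0\le j<\ell$ are uniform and pairwise independent. So the number $\xi$ of terms in $N(u)$ has mean $\mu=\ell\Delta/q\ge1$, and $\mathbb E[\xi^2]\le\mu+\mu^2$. By Cauchy--Schwarz, $\Pr[\xi>0]\ge\mu^2/\mathbb E[\xi^2]\ge1/2$. On average, then, a progression meets at least half of the sets not yet hit.

We find one that does at least as well in $O(1)$ rounds. Let each node own at most two residues. Each $u$ whose set is not yet hit tells the owner of each $\alpha$ how many values of $\beta$ would hit $N(u)$. The owners broadcast their totals, and all nodes fix the first $\alpha$ with the largest total. Given $\alpha$, they fix the best $\beta$ in the same way. We add to the output the terms that lie in $V$, of which there are at most $\ell=O(n/\Delta)$. After $\lfloor\log_2 n\rfloor+1$ repetitions, every set is hit.
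\end{proof}

\section{Matrix multiplication}

In this section $U$ is an $n\times n$ matrix, $T$ has $n$ rows, and the parameters $a,b,s\in\{1,\dots,n\}$ are known to all nodes. We divide each product into \emph{tasks}, which are spread evenly over the nodes.

\begin{lemma}\label{lem:sparse}
If each row of $U$ has at most $a$ finite entries and each row of $T$ has at most $b$, then $U\star T$ can be computed in $O(1+ab/n)$ rounds.
\end{lemma}

\begin{proof}
There is a task $(i,j)$ for all $1\le i\le a$ and $1\le j\le b$. Every node sends it the $i$th finite entry of its row of $U$ and the $j$th finite entry of its row of $T$, with their column indices. For each $u$, the task looks up the entry $U[u,x]$ received from $u$, and then the entry $T[x,v]$ received from $x$. If both exist, it sends $v$ and $U[u,x]+T[x,v]$ to $u$. Node $u$ thus receives every finite term of its row of the product, and takes minima. A task exchanges $O(1)$ words with each node, and a node runs at most $\lceil ab/n\rceil$ tasks.
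\end{proof}

\begin{lemma}\label{lem:narrow}
If $T$ has $s$ columns and at most $bn$ finite entries in total, then for arbitrary $U$ the product $U\star T$ can be computed in $O(1+bs/n)$ rounds.
\end{lemma}

\begin{proof}
Raising $b$ to $\lceil n/s\rceil$ if necessary, assume that $bs\ge n$. We partition $V$ in two ways. The first partition has at most $s$ intervals $I$, each of size at most $\lceil n/s\rceil$. For the second, each node $x$ broadcasts the number $t_x$ of finite entries in its row of $T$. Scan $V$, closing an interval as soon as its sum of the values $b+t_x$ reaches $n$. Each value is at most $2n$ and their total is at most $2bn$. So we get at most $2b+1$ intervals $J$, each with $|J|\le 3n/b$ and with at most $3n$ finite entries in $T[J,\cdot]$.

Task $(I,J)$ computes $U[I,J]\star T[J,\cdot]$. Each node runs $O(bs/n)$ tasks, and each of the following steps takes $O(bs/n)$ rounds.
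\begin{enumerate}
\item The task obtains $U[I,J]$ by Lemma~\ref{lem:route}. This block has $O(n^2/(bs))=O(n)$ entries, and every entry of $U$ is sent once.
\item The task obtains $T[J,\cdot]$. Number the finite entries of this block row by row, and send entry $t$ to node $t\bmod n$. This takes one round for all $J$ together, as a row has at most $n$ entries. Each node now holds at most three entries of each block, and forwards them directly to every task that needs that block.
\item The task returns its $|I|s=O(n)$ results to the nodes of $I$ by Lemma~\ref{lem:route}. A node receives $s$ words for each $J$, so $O(bs)$ in all, and takes the entrywise minimum.\qedhere
\end{enumerate}
\end{proof}

\section{Distance tools}\label{sec:tools}

Let $k$ be the power of two with $\sqrt n\le k<2\sqrt n$. The \emph{scales} are $\Delta=1,2,4,\dots,k$.

\subsection{Nearest neighbors}

\begin{lemma}\label{lem:nearest}
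In $O(\log n)$ rounds, each node $u$ can learn the first $k$ nodes, and its distances to them, in an ordering of $V$ that starts with $u$ and is non-decreasing in the distance from $u$.
\end{lemma}

\begin{proof}
We may assume that the weights are positive: replacing each weight $w$ by $nw+1$ gives distances $d'$ with $d=\lfloor d'/n\rfloor$. Let $u$ order the nodes $v$ lexicographically by $(d(u,v),v)$, and let $N(u)$ consist of the first $k$. Suppose that $v\in N(u)$ and that $x$ lies on a shortest $u$--$v$ path. Then $x\in N(u)$. Also $v\in N(x)$, because any node that precedes $v$ in the order of $x$ precedes it in the order of $u$.

To \emph{filter} a matrix, keep the $k$ smallest entries of each row, breaking ties by column index, and set the others to $\infty$. Let $F_0$ be $W$ filtered, and let $F_{i+1}$ be $F_i\star F_i$ filtered. Each step takes $O(1)$ rounds by Lemma~\ref{lem:sparse}.

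We claim that $F_i[u,v]=d(u,v)$ whenever $v\in N(u)$ and some shortest $u$--$v$ path has at most $2^i$ edges. Before filtering, this is clear for $i=0$, and for $i>0$ it follows by induction on splitting the path at a middle node $x$. Filtering keeps the entry: since no entry is below the true distance, any entry ranked ahead of it belongs to a node that precedes $v$. So for $i=\lceil\log_2 n\rceil$, row $u$ of $F_i$ lists $N(u)$ with exact distances.
\end{proof}

\subsection{Pivots}

For a scale $\Delta$, let $N_\Delta(u)$ consist of the first $\Delta$ nodes in the list of $u$. Lemma~\ref{lem:hit} gives a set $A_\Delta$ of size $O((n/\Delta)\log n)$ that meets all these sets. Each $u$ chooses a \emph{pivot} $p_\Delta(u)\in A_\Delta\cap N_\Delta(u)$ and sets $r_\Delta(u)=d(u,p_\Delta(u))$. Then $r_1(u)=0$, and
\begin{equation}\label{eq:ball}
x=u\ \text{ or }\ d(u,x)<r_\Delta(u)\quad\Longrightarrow\quad x\in N_\Delta(u).
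\end{equation}
Let $H_\Delta[u,x]$ be $d(u,x)$ if $x\in N_\Delta(u)$, and $\infty$ otherwise. Define
\[ M_\Delta=H_\Delta\star W\star H_\Delta\tr . \]
This matrix is symmetric, has zero diagonal, and satisfies $M_\Delta\le H_\Delta$ entrywise. We never compute it. To multiply by it, we apply its three factors from right to left.

Call an interior node $z$ of a shortest $x$--$y$ path \emph{far} for that path, at scale $\Delta$, if $d(x,z)\ge r_\Delta(x)$ and $d(z,y)\ge r_\Delta(y)$.

\begin{claim}\label{cl:exact}
If some shortest $x$--$y$ path has no far node at scale $\Delta$, then $M_\Delta[x,y]=d(x,y)$.
\end{claim}

\begin{proof}
Let $x'$ be the last node of the path with $x'=x$ or $d(x,x')<r_\Delta(x)$. Let $y'$ be the next node, or $y'=y$ if $x'=y$. Since $y'$ is not far, either $y'=y$ or $d(y',y)<r_\Delta(y)$. By~\eqref{eq:ball}, we have $x'\in N_\Delta(x)$ and $y'\in N_\Delta(y)$. Hence $M_\Delta[x,y]\le d(x,x')+W[x',y']+d(y',y)=d(x,y)$.
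\end{proof}

\section{The skeleton graph}\label{sec:skeleton}

This section concerns only the top scale, so we write $A,p,r,M$ for $A_k,p_k,r_k,M_k$. We regard $M$ as a weighted graph on $V$ and call its edges \emph{hops}. A \emph{$t$-walk} is a walk in $M$ that can be cut, at nodes of $A$, into \emph{legs} of at most $t$ hops each. Its endpoints need not lie in $A$.

\subsection{Construction}

Fix an integer $h\ge1$ and let $X=M^{h+3}[V,A]$. The \emph{skeleton graph} has node set $A$ and weight matrix $X[A,A]$. Let $Z$ be its distance matrix, and put $Y=X\star Z$. Adding up legs, we see that for $z\in A$,
\begin{equation}\label{eq:walk}
Y[v,z]\ \text{ is at most the length of any $(h+3)$-walk between $v$ and $z$.}
\end{equation}

\subsection{Complexity}

\begin{claim}\label{cl:skeleton}
The matrix $Y$ can be computed with $O(h)$ products of an $n\times n$ matrix by an $n\times|A|$ matrix, and $O(\log^2 n)$ further rounds.
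\end{claim}

\begin{proof}
To get $X$, take the columns $A$ of the identity matrix for $\star$, and multiply by $M$ a total of $h+3$ times. Next, number the $O(n\log^2 n)$ entries of $X[A,A]$ row by row, send entry $t$ to node $t\bmod n$, and let every node broadcast the $O(\log^2 n)$ entries it received. Each node now computes $Z$ and its own row of $Y$ locally.
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:detour}
Any two nodes $u,v$ at distance $D$ are joined by an $(h+2)$-walk of length at most
\[ D+\frac2h\,\max\{0,\;D-r(u)-r(v)\}. \]
\end{lemma}

\begin{proof}
Fix a shortest $u$--$v$ path $P$ and set $x_0=u$. As long as the subpath $P[x_i,v]$ has a far node, let $x_{i+1}$ be the first one. When this stops, say at $x_m$, set $x_{m+1}=v$.

No subpath $P[x_i,x_{i+1}]$ has a far node. For $i=m$ this is the stopping rule. For $i<m$, an interior node $z$ has $d(z,v)\ge d(x_{i+1},v)\ge r(v)$, so the choice of $x_{i+1}$ forces $d(x_i,z)<r(x_i)$. By Claim~\ref{cl:exact}, the sequence $x_0,\dots,x_{m+1}$ is a walk of length $D$ in $M$.

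We have $d(x_i,x_{i+1})\ge r(x_i)$ for $0\le i<m$, and $d(x_m,v)\ge r(v)$ if $m\ge1$. These distances add up to $D$, so
\[ \sum_{i=1}^{m-1}r(x_i)\le\max\{0,\;D-r(u)-r(v)\}. \]
Split $\{1,\dots,m-1\}$ into its $h$ residue classes modulo $h$, some possibly empty, and pick a class that contributes at most a $1/h$ fraction of this sum. For each $i$ in the class, insert the detour $x_i,p(x_i),x_i$, which has length $2r(x_i)$. The new walk satisfies the length bound.

Cut it at the inserted pivots. A leg between two of them has $h+2$ hops. The first and last legs have at most $h+1$ original hops and one detour hop each. If the class is empty, then $m\le h$ and the whole walk has at most $h+1$ hops.
\end{proof}

\section{All-pairs shortest paths}

\subsection{Algorithm description}

Let $\Pi_\Delta$ be the $V\times A_\Delta$ matrix whose only finite entries are $\Pi_\Delta[u,p_\Delta(u)]=r_\Delta(u)$.

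\begin{framed}
\begin{enumerate}
\item Compute the lists of Lemma~\ref{lem:nearest} and the pivots at every scale.
\item For every scale $\Delta<k$, compute $Y_\Delta=M_{2\Delta}\star\Pi_\Delta$.
\item Compute the matrix $Y$ of Section~\ref{sec:skeleton} with $h=2$, and call it $Y_k$.
\item Output
\[ \delta(u,v)=\min_\Delta\,\min\bigl\{\,r_\Delta(u)+Y_\Delta[v,p_\Delta(u)],\ \ r_\Delta(v)+Y_\Delta[u,p_\Delta(v)]\,\bigr\}. \]
\end{enumerate}
\end{framed}

\subsection{Complexity}

\begin{lemma}\label{lem:time}
The four steps take $O(\log^2 n)$ rounds in total.
\end{lemma}

\begin{proof}
There are $O(\log n)$ scales. Step~(1) uses Lemma~\ref{lem:nearest} once and Lemma~\ref{lem:hit} once per scale.

Step~(2) consists of three products per scale. The first, $T=H_{2\Delta}\tr\star\Pi_\Delta$, is computed by Lemma~\ref{lem:sparse} with $a=n$ and $b=1$. Each finite entry of $H_{2\Delta}\tr$ contributes to one entry of $T$, so $T$ has at most $2\Delta n$ finite entries. The second, $W\star T$, is therefore computed by Lemma~\ref{lem:narrow} with $b=2\Delta$ and $s=|A_\Delta|$. The third, $H_{2\Delta}\star(W\star T)$, is computed by Lemma~\ref{lem:sparse} with $a=2\Delta$ and $b=|A_\Delta|$. Each takes $O(1+\Delta|A_\Delta|/n)=O(\log n)$ rounds.

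Step~(3) uses Claim~\ref{cl:skeleton}. Each of its $O(1)$ products takes $O(\log^2 n)$ rounds, by Lemma~\ref{lem:narrow} with $b=s=|A_k|=O(\sqrt n\log n)$.

Step~(4) takes $O(1)$ rounds per scale: each $u$ broadcasts $p_\Delta(u)$ and $r_\Delta(u)$, and each $v$ replies with $Y_\Delta[v,p_\Delta(u)]$.
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:stretch}
For all $u,v\in V$ we have $\delta(u,v)\le2\,d(u,v)$.
\end{lemma}

\begin{proof}
Let $D=d(u,v)$, and let $\Delta$ be the largest scale with $\min\{r_\Delta(u),r_\Delta(v)\}\le D/2$. It exists because $r_1=0$. By symmetry, assume that the minimum is $\rho=r_\Delta(u)$.

\textbf{Case 1: $\Delta<k$.} Then $r_{2\Delta}(u)+r_{2\Delta}(v)>D$, so a shortest $u$--$v$ path has no far node at scale $2\Delta$. By Claim~\ref{cl:exact}, $M_{2\Delta}[v,u]=D$. Hence $Y_\Delta[v,p_\Delta(u)]\le D+\rho$, and $\delta(u,v)\le D+2\rho\le2D$.

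\textbf{Case 2: $\Delta=k$.} Since $\rho\le r_k(v)$ and $2\rho\le D$, Lemma~\ref{lem:detour} with $h=2$ gives a $4$-walk from $u$ to $v$ of length at most $D+(D-2\rho)$. Prepending the hop from $p_k(u)$ to $u$ gives a $5$-walk of length at most $2D-\rho$. By~\eqref{eq:walk}, $Y_k[v,p_k(u)]\le 2D-\rho$, and so $\delta(u,v)\le2D$.
\end{proof}

\subsection{Conclusion}

Every step is deterministic, and no estimate is below the true distance. Lemmas~\ref{lem:time} and~\ref{lem:stretch} therefore prove Theorem~\ref{thm:apsp}.

\section{Multi-source shortest paths}

To get the stated dependence on $|S|$, we use the standard partition of a dense product into cubes~\cite{CKKLPS}.

\begin{lemma}\label{lem:cubes}
For $s\le n$, the distance product of an $n\times n$ matrix and an $n\times s$ matrix can be computed in $O(1+s^{2/3}/n^{1/3})$ rounds.
\end{lemma}

\begin{proof}
Pad with columns so that $s\ge\sqrt n$, and let $\ell=\lceil(ns)^{1/3}\rceil\le s$. Cut the $n\times n\times s$ box of terms into $O(n^2s/\ell^3)=O(n)$ boxes with sides at most $\ell$, and make each a task. A task receives and returns $O(\ell^2)$ words. As the owner of a row, a node sends and receives $O(ns/\ell)=O(\ell^2)$ words. By Lemma~\ref{lem:route}, this takes $O(\ell^2/n)$ rounds.
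\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mssp}]
Compute the lists, the top-scale pivots, and the matrix $Y$ of Section~\ref{sec:skeleton} with $h=\lceil2/\epsilon\rceil$. Define a $V\times S$ matrix $T$ as follows. For $u\in S$, let $T[u,u]=0$ and $T[z,u]=Y[u,z]$ for $z\in A$. All other entries are $\infty$. The nodes learn $S$ and their rows of $T$ in $O(1)$ rounds. The output is $M^{h+2}\star T$.

By Lemma~\ref{lem:detour}, from any $u\in S$ to any $v$ there is an $(h+2)$-walk of length at most $(1+\epsilon)d(u,v)$. Its last leg starts at some $z\in A\cup\{u\}$ and has length at least $M^{h+2}[v,z]$. The part before it has length at least $T[z,u]$, trivially if $z=u$ and by~\eqref{eq:walk} otherwise. So the output entry $[v,u]$ is at most $(1+\epsilon)d(u,v)$.

By Claim~\ref{cl:skeleton}, the algorithm takes $O(\log^2 n)$ rounds, plus $O(1/\epsilon)$ products with $|A|$ or $|S|$ columns. By Lemma~\ref{lem:cubes}, each product takes $O(\log n+|S|^{2/3}/n^{1/3})$ rounds.
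\end{proof}

\section{Discussion}

We have aimed for a short proof and have not optimized the number of rounds. Faster algorithms exist for a factor $2+\epsilon$ on unweighted graphs with constant $\epsilon$~\cite{DP}, and for a large constant factor on weighted graphs~\cite{BCCDL,CDMV}. Our algorithm pays logarithmic factors for the repeated squaring, for the number of scales, and for the hitting sets. We leave open whether the factor $2$ can be reached on weighted undirected graphs in $o(\log n)$ rounds.

\end{document}
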